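# Worst-Case Hockey-Stick Mixing Times at Low Privacy: A Quantum–Classical Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-linear strong data-processing inequalities bound the time that a locally private channel needs to approach its fixed point. We study how far these bounds can be improved. Consider channels whose outputs are pairwise within $\delta$ in the hockey-stick divergence $E_\gamma$, and measure mixing by $E_{\gamma'}$ at accuracy $\beta$, in the regime $\gamma'\to\infty$, $\gamma/\gamma'\to\infty$. For fixed $\beta,\delta\in[0,1)$, with $\beta>0$ if $\delta>0$, we construct quantum channels that attain the bound of Nuradha, George and Hirche to leading order.

For $\delta=0$, classical channels attain it too when $\gamma\ll\gamma'^2$. When $\gamma\gg\gamma'^2$, no entanglement-breaking channel of any dimension does. The worst-case mixing time of such channels at $\beta=0$ is then asymptotically smaller by a factor of exactly $e$. The factor grows like $\ln\frac1{1-\beta}$, up to a doubly logarithmic factor, as $\beta$ approaches one. The main tool is a dimension-free Green's function inequality for killed Markov chains.

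## 1 Introduction

A noisy channel that is applied repeatedly forgets its input, and strong data-processing inequalities (SDPI) quantify how quickly. A linear SDPI gives geometric decay of a divergence. For hockey-stick divergences, a non-linear SDPI can show that the divergence vanishes after finitely many steps.

Such results were obtained for classical locally private channels by Zamanlooy, Asoodeh, Diaz and Calmon [1, 2]. Nuradha, George and Hirche [3] extended them to quantum channels and to approximate privacy; see also [4]. In particular, suppose that $\mathcal N(\rho)\le\gamma\mathcal N(\sigma)$ for all states $\rho,\sigma$, and let $\sigma^*$ be the fixed point of $\mathcal N$. For $1<\gamma'\le\gamma$, it is shown in [3, Section 7] that $\mathcal N^{(n)}(\rho)\le\gamma'\sigma^*$ for every $\rho$ once

$$
n\ \ge\ \ln\frac{\gamma'+1}{\gamma'-1}\Big/\ln\frac{\gamma+1}{\gamma-1}. \tag{1}
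$$

The right-hand side is asymptotic to $\gamma/\gamma'$ in the low-privacy regime

$$
\gamma'\to\infty,\qquad \gamma/\gamma'\to\infty . \tag{2}
$$

The one-step inequality behind (1) is attained by a binary measurement followed by classical noise [3, Section 3]. This does not show that (1) is tight. The extremal measurement depends on the pair of states, whereas mixing uses one channel at every step and compares with that channel's own fixed point. In this work, we show that these constraints separate quantum from classical channels.

Related recent work extends contraction bounds to weaker privacy constraints [5], determines asymptotic contraction rates of fixed primitive channels [6], and shows that very high privacy forces a channel to break entanglement [7]. We are not aware of an earlier lower bound matching (1) in the regime (2), or of an improvement of its leading constant for classical channels.

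### 1.1 Contributions

- **The known bound is asymptotically optimal for quantum channels** in the regime (2). This also holds at positive accuracy, where approximate privacy is allowed (Theorem 1 and Corollary 1). The dimension of the channels we construct does not depend on $\gamma$.

- **Under pure privacy, it can be improved for entanglement-breaking channels** at times much larger than $\sqrt\gamma$ (Theorem 2). This includes all finite classical channels.

- **We determine the size of the gap and where it appears** (Corollary 2). Under pure privacy and in the regime (2), the worst-case mixing times are as follows. The last column holds up to absolute constants, for fixed $\lambda\ge24$.

| Channels | Accuracy $\beta=0$ | Accuracy $\beta=1-e^{-\lambda}$, in units of $(1-\beta)\gamma/\gamma'$ |
|---|---|---|
| Quantum | $\sim\gamma/\gamma'$ | $1$ |
| Classical, $\gamma\ll\gamma'^2$ | $\sim\gamma/\gamma'$ | $1$ |
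| Classical or entanglement-breaking, $\gamma\gg\gamma'^2$ | $\sim\gamma/(e\gamma')$ | between $1/\lambda$ and $(\ln\lambda)/\lambda$ |

Several ingredients come from earlier work. Our quantum example is a small clock. Elliott and Gu [8] encoded waiting times in translated wave functions, and Woods et al. [9] proved an accuracy advantage for quantum clocks at fixed dimension. Here the classical dimension is unrestricted, and privacy is the only constraint.

The cycle and pure-birth chains in our classical examples appear in the work of Norris, Peres and Zhai on hitting times [10], where the cycle is credited to Kozma and Zeitouni. Our converse starts by summing over an intermediate time, as in [10, Lemma 2.1]. It also uses artificial regeneration in the spirit of Nummelin [11], and an entropy telescoping argument of the kind used for random walks [12].

## 2 Notations and Preliminaries

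All quantum systems are finite-dimensional. We write $\mathcal N^{(n)}$ for the $n$-fold composition of a channel and $\mathcal N^\dagger$ for its adjoint. For $\gamma\ge1$, the hockey-stick divergence is

$$
E_\gamma(\rho\Vert\sigma)=\max_{0\le M\le I}\operatorname{Tr}[M(\rho-\gamma\sigma)].
$$

It satisfies data-processing, and it vanishes exactly when $\rho\le\gamma\sigma$.

A channel is entanglement-breaking if and only if it has the form $\rho\mapsto\sum_z\operatorname{Tr}[M_z\rho]\sigma_z$ for a finite POVM $\{M_z\}$ and states $\sigma_z$ [13]. A classical channel is the special case $\rho\mapsto\sum_{x,z}\langle x|\rho|x\rangle P(x,z)|z\rangle\langle z|$, which we identify with the stochastic matrix $P$.

A substochastic matrix $Q$ on a finite set $\mathcal X$ defines a Markov chain that may be killed. Functions on $\mathcal X$ take the value zero after killing. Measures are row vectors and functions are column vectors. Convolution of sequences on $\{0,1,\dots\}$ is denoted by $*$. Pinsker's inequality $\|p-q\|_1^2\le2D(p\Vert q)$ remains valid when $q$ is a subprobability vector, as one sees by adding a point that carries the missing mass.

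### 2.1 Channels and Mixing Times

Throughout, $\gamma>1$, $\gamma'\ge1$ and $\delta\in[0,1)$. Following [3], we write $\mathcal N\in\mathcal B^{\gamma,\delta}$ if $E_\gamma(\mathcal N(\rho)\Vert\mathcal N(\sigma))\le\delta$ for all states $\rho,\sigma$. This is $(\ln\gamma,\delta)$-quantum local differential privacy.

We use two results of [3, Sections 3 and 4]. If $\mathcal N\in\mathcal B^{\gamma,\delta}$ and $t=E_{\gamma'}(\rho\Vert\sigma)$, then

$$
E_{\gamma'}(\mathcal N(\rho)\Vert\mathcal N(\sigma))\le\max\left\{\frac{(\gamma+2\delta-1)t-(\gamma'-1)(1-\delta)}{\gamma+1},\ \delta t\right\}. \tag{3}
$$

If $\delta=0$, then

$$
E_{\gamma'}(\mathcal N^{(j)}(\rho)\Vert\mathcal N^{(j)}(\sigma))\le\frac12\left(\Big(\frac{\gamma-1}{\gamma+1}\Big)^j(\gamma'+1)+1-\gamma'\right)_+ . \tag{4}
$$

By (3) with $\gamma'=1$, a channel in $\mathcal B^{\gamma,\delta}$ from a system to itself has a unique fixed state $\sigma^*$. Define

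$$
\Delta_n(\mathcal N)=\max_\rho E_{\gamma'}(\mathcal N^{(n)}(\rho)\Vert\sigma^*),\qquad
t^{\mathcal N}_{\gamma'}(\beta)=\min\{n:\Delta_n(\mathcal N)\le\beta\}.
$$

The sequence $\Delta_n$ is non-increasing. Let $T^{\rm q}(\beta)\ge T^{\rm eb}(\beta)\ge T^{\rm cl}(\beta)$ be the suprema of $t^{\mathcal N}_{\gamma'}(\beta)$ over all, all entanglement-breaking, and all classical channels in $\mathcal B^{\gamma,\delta}$, of any dimension.

Put $b=(\gamma'-1)/(\gamma+1)$. The right-hand side of (3) is at most $\max\{t-(1-\delta)b,\ \delta b\}$. Induction gives

$$
\Delta_n(\mathcal N)\le\max\{1-n(1-\delta)b,\ \delta b\}. \tag{5}
$$

Since $\big(\frac{\gamma+1}{\gamma-1}\big)^j\ge1+\frac{2j}{\gamma-1}$, inequality (4) gives

$$
\mathcal N\in\mathcal B^{\gamma,0}\quad\Longrightarrow\quad\mathcal N^{(j)}\in\mathcal B^{\,1+(\gamma-1)/j,\ 0}. \tag{6}
$$

## 3 Slowly Mixing Channels

In this section, we prove lower bounds on mixing times. Each example consists of some dynamics followed by depolarizing noise, whose privacy guarantee is known from [14].

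**Lemma 1.** Let $\mathcal E$ be a channel on $\mathbb C^d$. Put $\kappa=\frac{1-\delta}{\gamma+d-1}$, $a=1-d\kappa$ and

$$
\mathcal N(X)=a\,\mathcal E(X)+\kappa\operatorname{Tr}[X]\,I .
$$

Then $\mathcal N\in\mathcal B^{\gamma,\delta}$. For $0\le M\le I$ and $M_t=(\mathcal E^\dagger)^{(t)}(M)$, we have

$$
\Delta_n(\mathcal N)\ge a^n\|M_n\|_\infty-\gamma'\kappa\sum_{t\ge0}a^t\operatorname{Tr}M_t . \tag{7}
$$

*Proof.* For $0\le M\le I$,

$$
\operatorname{Tr}[M(\mathcal N(\rho)-\gamma\mathcal N(\sigma))]\le a\|M\|_\infty-(\gamma-1)\kappa\operatorname{Tr}M\le\delta\|M\|_\infty .
$$

This proves the first claim. Next,

$$
\mathcal N^{(n)}(\rho)=a^n\mathcal E^{(n)}(\rho)+\kappa\sum_{t<n}a^t\mathcal E^{(t)}(I),
$$

so $\sigma^*=\kappa\sum_{t\ge0}a^t\mathcal E^{(t)}(I)$. To obtain (7), test with $M$ and take a top eigenvector of $M_n$ as the input. ∎

The gain in (7) is an operator norm, while the cost is a sum of traces. We therefore want $M_t$ to keep rank one and norm close to one until time $n$, and then to vanish quickly. A wave packet moving towards an absorbing boundary does this.

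**Theorem 1.** For every integer $k\ge4$, there is a channel $\mathcal N\in\mathcal B^{\gamma,\delta}$ on $\mathbb C^{k+1}$ such that, for all $n\ge0$,

$$
\Delta_n(\mathcal N)\ge1-(n+1)(1-\delta)\frac{\gamma'}{\gamma}-\frac4{k^{1/3}}-\frac{k+1}{\gamma'} .
$$

*Proof.* Consider the $k$-dimensional space

$$
\mathcal K=\{p(x)e^{-x/2}:\ p\text{ a polynomial of degree less than }k\}\subset L^2(0,\infty).
$$

For $\tau>0$, the translation $(V\psi)(x)=\psi(x+\tau)$ is a contraction of $\mathcal K$ into itself. Extend it to $\mathcal K\oplus\mathbb C|0\rangle$ by $V|0\rangle=0$, and apply Lemma 1 to

$$
\mathcal E(X)=V^\dagger XV+\operatorname{Tr}[(I-VV^\dagger)X]\,|0\rangle\langle0| .
$$

For $0\le j<k$, let $M$ be the projector onto $\psi_j(x)=x^je^{-x/2}/\sqrt{(2j)!}$. Then $M_t=|V^t\psi_j\rangle\langle V^t\psi_j|$. If $Y$ has density $x^{2j}e^{-x}/(2j)!$, then $Y$ has mean and variance $2j+1$, and

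$$
\|M_t\|_\infty=\operatorname{Tr}M_t=\Pr[Y\ge t\tau],\qquad\sum_{t\ge0}\operatorname{Tr}M_t\le1+\frac{2j+1}\tau . \tag{8}
$$

Set $u=(1-\delta)\gamma'/\gamma$ and $\tau=uk$. The claim is trivial when $nu>1$, so assume $nu\le1$. Let $j$ be least with $2j+1\ge n\tau+k^{2/3}$. Since $k+k^{2/3}\le2k-1$, we have $j<k$. Also, $2j+1\le n\tau+2k^{2/3}$.

Chebyshev's inequality gives $\|M_n\|_\infty\ge1-2k^{-1/3}$. Since $\gamma'\kappa\le u$, we have $a^n\ge1-(k+1)/\gamma'$. By (8), the term subtracted in (7) is at most $(n+1)u+2k^{-1/3}$. Combining the three estimates proves the claim. ∎

**Corollary 1.** Fix $\beta,\delta\in[0,1)$, with $\beta>0$ if $\delta>0$. In the regime (2),

$$
T^{\rm q}(\beta)\sim\frac{1-\beta}{1-\delta}\cdot\frac\gamma{\gamma'} .
$$

*Proof.* The upper bound follows from (5). The lower bound follows from Theorem 1 with $k=\lceil\gamma'^{3/4}\rceil$. ∎

We next give classical examples, for comparison with the converse in Section 5.

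**Proposition 1.** Let $k,J\ge1$ and $n\ge k$ be integers.

1. If $Jk(k+1)\le\gamma$, some classical $P\in\mathcal B^{\gamma,0}$ satisfies (with $0^0=1$)
$$
\Delta_{Jk-1}(P)\ge\Big(1-\frac{k(k+1)}\gamma\Big)\Big(1-\frac1J\Big)^{J-1}-Jk\frac{\gamma'}\gamma .
$$
2. Some classical $P\in\mathcal B^{\gamma,0}$ satisfies $\Delta_n(P)\ge1-e^{-k}-10kn\gamma'/\gamma$.

*Proof.* We apply Lemma 1 with $\delta=0$ to chains on $\{0,\dots,k\}$ in which $0$ is absorbing.

For the first claim, move from $x$ to $x+1$ when $1\le x<k$. From $k$, move to $0$ with probability $q$ and to $1$ otherwise. For $M=|k\rangle\langle k|$, we have $\|M_t\|_\infty=\operatorname{Tr}M_t=(1-q)^{\lfloor t/k\rfloor}$. Since $a^k\ge1-k(k+1)/\gamma\ge1-1/J$, we can choose $q$ with $a^k(1-q)=1-1/J$. At time $Jk-1$, the first term of (7) is at least $a^k(1-1/J)^{J-1}$. The sum in (7) is at most $Jk$.

For the second claim, advance along $1\to2\to\dots\to k\to0$ with probability $q=k/(e^2n)$ per step, and stay in place otherwise. Let $M=I-|0\rangle\langle0|$. Then

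$$
\|M_n\|_\infty\ge1-\binom nkq^k\ge1-e^{-k},\qquad\sum_t\operatorname{Tr}M_t\le\frac{k^2}q=e^2kn,\qquad a^n\ge1-\frac{2kn}\gamma .
$$

Substituting into (7) completes the proof. ∎

## 4 A Green's Function Inequality

In this section, we prove the classical inequality behind our converse. Call a pair $(c,\beta_0)$ with $c>0$ *admissible* if one of the following holds:

- **(I)** $c<e$ and $\beta_0=0$.
- **(II)** $c<\dfrac{\Lambda}{60(2+\ln\Lambda)}$ and $\beta_0=1-e^{-4\Lambda}$, for an integer $\Lambda\ge6$.

**Proposition 2.** For every admissible $(c,\beta_0)$ there is $C_0\ge2$ with the following property. Let $Q$ be substochastic on a finite set $\mathcal X$, and suppose that $Q(x,z)\le\nu(z)$ for all $x,z$. Let $0\le f\le1$ and $n\ge C_0\max\{1,\nu(\mathcal X)\}$. If $Q^nf(x)>\beta_0$, then

$$
\sum_{t\ge0}\nu Q^tf\ \ge\ c\,n\,Q^nf(x). \tag{9}
$$

The constant does not depend on $|\mathcal X|$, so individual states may be revisited only rarely. We will group the states into at most $2\nu(\mathcal X)$ clusters that behave almost like single states. Returns to a cluster then form an approximate renewal process, and the constant $e$ comes from the inequality $jr^j\le1/(e\ln(1/r))$.

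**Setup.** Add a starting state $o$ with $Q(o,\cdot)=Q(x,\cdot)$, $Q(\cdot,o)=0$ and $\nu(o)=f(o)=0$. Write

$$
g_t=Q^tf,\qquad h=\sum_{t\ge0}g_t,\qquad S=\sum_{t\ge0}\nu g_t,\qquad\phi=g_n(o)=Q^nf(x)>0 .
$$

We may assume $S<\infty$. The norms $\|g_t\|_\infty$ are non-increasing, and $\|g_{t+1}\|_\infty\le\nu g_t$. Hence $h$ is finite and, for $t\ge1$,

$$
h(o)\le S,\qquad g_t\le S/t,\qquad Q^t(y,z)\le\nu(z). \tag{10}
$$

Delete the states where $h=0$. This changes neither $S$ nor the remaining values of $g_t$. Define

$$
R(y,z)=\frac{Q(y,z)h(z)}{h(y)},\qquad v_z(t)=\frac{g_t(z)}{h(z)} .
$$

Since $R1=1-f/h$, the matrix $R$ is substochastic. The probability distribution $v_z$ is the law of the last time at which the $R$-chain started from $z$ is alive.

Let $\mathbb W$ give the path $(o,x_1,\dots,x_n)$ the probability

$$
Q(o,x_1)\cdots Q(x_{n-1},x_n)f(x_n)/\phi .
$$

This law is Markov. Its transition matrix at step $t$ and its marginals satisfy

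$$
W_t(y,z)=\frac{Q(y,z)g_{n-t}(z)}{g_{n-t+1}(y)},\qquad
\phi\,\mathbb W[X_t=z]=Q^t(o,z)g_{n-t}(z)=h(o)R^t(o,z)v_z(n-t). \tag{11}
$$

### 4.1 Clusters

For an integer $m\ge1$, let $\operatorname{dist}(z,z')$ be the maximum of

$$
\|Q^m(z,\cdot)-Q^m(z',\cdot)\|_1,\quad\|R^m(z,\cdot)-R^m(z',\cdot)\|_1,\quad\|v_z-v_{z'}\|_1,\quad\Big|\ln\frac{h(z)}{h(z')}\Big| .
$$

This is a pseudometric.

**Lemma 2.** For every $A>1$ and $\epsilon\in(0,1/100]$ there are $m$ and $n_0$ with the following property. If $n\ge n_0$ and $S\le An\phi$, there are disjoint sets $\mathcal C_i$ with centres $z_i\in\mathcal C_i$ such that

1. $\nu(\mathcal C_i)\ge1-\epsilon$;
2. $\operatorname{dist}(z,z_i)\le\epsilon$ for all $z\in\mathcal C_i$;
3. $\sum_{t=1}^n\mathbb W[X_t\notin\bigcup_i\mathcal C_i]\le\epsilon n$.

*Proof.* Expectations and mutual informations in this proof refer to $\mathbb W$.

*Entropy bounds.* For $M\in\{Q,R\}$,

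$$
\sum_{t=1}^{n-1}\mathbb E\,D\big(W_t(X_{t-1},\cdot)\Vert M(X_{t-1},\cdot)\big)\le\ln(An). \tag{12}
$$

Indeed, for $M=Q$ the sum telescopes to $\mathbb E\ln\frac{g_1(X_{n-1})}\phi$. For $M=R$ it telescopes to $\mathbb E\ln\frac{g_1(X_{n-1})h(o)}{\phi\,h(X_{n-1})}$. Both are at most $\ln(S/\phi)$ by (10).

Next, compare $W_s(y,\cdot)$ with the probability distribution proportional to $\nu(z)g_{n-s}(z)$. This gives

$$
I(X_{s-1};X_s)\le\mathbb E\ln\frac{\nu g_{n-s}}{g_{n-s+1}(X_{s-1})}\le\ln\frac{\nu g_{n-s}}\phi .
$$

The second step uses Jensen's inequality and $\mathbb E[1/g_{n-s+1}(X_{s-1})]\le1/\phi$.

For $t<s$, the Markov property gives $I(X_t;X_s|X_{t-1})=I(X_t;X_s)-I(X_{t-1};X_s)$. By data-processing, this quantity is non-increasing in $s$. Since $X_0$ is deterministic,

$$
m\sum_{t=1}^{n-m}I(X_t;X_{t+m}|X_{t-1})\le\sum_{1\le t<s\le n}I(X_t;X_s|X_{t-1})=\sum_{s=1}^nI(X_{s-1};X_s)\le n\ln A. \tag{13}
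$$

The last step uses concavity of the logarithm.

*Two successors of one state are usually close.* Put $\xi=(\epsilon^2/16)^2$. Choose $m\ge4\xi^{-2}\ln A$. Choose $n_0$ so that $m+1\le\epsilon n/2$ and $4m\ln(An)\le\xi^2n$ for all $n\ge n_0$.

Let $t$ be uniform on $\{1,\dots,n-m-1\}$ and independent of the path. Put $X=X_{t-1}$ and $Z=X_t$, and let $Z'$ be a conditionally independent copy of $Z$ given $(t,X)$. Write $K_t(z,\cdot)$ for the law of $X_{t+m}$ given $X_t=z$. For $M\in\{Q,R\}$, each of

$$
\|W_t(X,\cdot)-M(X,\cdot)\|_1,\qquad\|K_t(Z,\cdot)-M^m(Z,\cdot)\|_1,\qquad\|K_t(Z,\cdot)-W_tK_t(X,\cdot)\|_1 \tag{14}
$$

has mean at most $\xi$. By Pinsker's and Jensen's inequalities, it suffices to check that the corresponding relative entropies have mean at most $\xi^2/2$. For the first, use (12). For the second, use the chain rule and data-processing, noting that each term of (12) occurs at most $m$ times. For the third, use (13).

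It follows that $\mathbb E\|M^m(Z,\cdot)-M^m(Z',\cdot)\|_1\le4\xi$ and $\mathbb E[1-R^m1(Z)]\le\xi$. The identities

$$
v_z(s+m)=\sum_yR^m(z,y)v_y(s),\qquad\sum_{s<m}v_z(s)=1-R^m1(z)
$$

then give $\mathbb E\|v_Z-v_{Z'}\|_1\le6\xi$.

By (14) and Markov's inequality, both $Q(X,Z)/W_t(X,Z)$ and $R(X,Z)/W_t(X,Z)$ lie within $\sqrt\xi$ of one, except with probability $2\sqrt\xi$. In that case $|\ln(h(Z)/h(X))|\le3\sqrt\xi$. The same holds for $Z'$. Applying Markov's inequality to the other three terms of the pseudometric, we obtain

$$
\Pr[\operatorname{dist}(Z,Z')>6\sqrt\xi]\le7\sqrt\xi .
$$

*Choosing the clusters.* Let $B(z)$ be the closed ball of radius $\epsilon/2$ around $z$. Call $z$ *heavy* if $\nu(B(z))\ge1-\epsilon$. The last display and (14) give

$$
\mathbb E[1-Q(X,B(Z))]\le8\sqrt\xi=\epsilon^2/2 .
$$

Since $Q(X,\cdot)\le\nu$, the point $Z$ is heavy with probability at least $1-\epsilon/2$.

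Choose a maximal family of heavy points $z_i$ with disjoint balls. Every heavy point is within $\epsilon$ of some $z_i$. Start with $\mathcal C_i=B(z_i)$, and assign each remaining heavy point to one centre within distance $\epsilon$. Properties 1 and 2 hold by construction. The sum in property 3 is at most $\epsilon n/2+m+1\le\epsilon n$. ∎

Write $S_i=\sum_{z\in\mathcal C_i}\nu(z)h(z)$ and $h_i=\max_{\mathcal C_i}h$. Properties 1 and 2 imply that there are at most $2\nu(\mathcal X)$ clusters, and that

$$
\sum_iS_i\le S,\qquad h_i\max\{1,\nu(\mathcal C_i)\}\le(1+4\epsilon)S_i . \tag{15}
$$

### 4.2 The Constant $e$

**Lemma 3.** Let $L\ge5$ and $\epsilon=L^{-3}$. Let $\mathcal C_i$ be a cluster from Lemma 2, and put $v=v_{z_i}$ and $\alpha(t)=R^t(o,\mathcal C_i)$. Let $\alpha_*$ be the probability that the $R$-chain from $o$ visits $\mathcal C_i$. Then

$$
\|\alpha\|_1\le4mL^2\alpha_*\qquad\text{or}\qquad\|\alpha*v\|_\infty\le\vartheta_L\alpha_* ,
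$$

where

$$
\vartheta_L=\frac{1+L^{-2}}{e(1-L^{-1})(1-L^{-1}-L^{-3})}+\frac3L .
$$

*Proof.* Run the $R$-chain, and at each time toss an independent coin with heads probability $p$. Mark time $t$ if $X_t\in\mathcal C_i$, the coin shows heads, and none of the preceding $m-1$ times is marked.

Let $H_y(t)\le p$ be the probability that the first mark is at time $t$ when the chain starts at $y$. After a mark at $z$, the waiting time to the next mark has the defective law

$$
F_z(t)=\sum_yR^m(z,y)H_y(t-m).
$$

Put $F=F_{z_i}$ and $r=\|F\|_1$. For $z\in\mathcal C_i$,

$$
\|F_z-F\|_\infty\le\epsilon p,\qquad\big|\|F_z\|_1-r\big|\le\epsilon . \tag{16}
$$

Let $b(t)$ be the probability of a mark at time $t$, starting from $o$. Then

$$
b(t)\le p\alpha_*,\qquad\alpha(t)\le\frac{b(t)}p+\sum_{t-m<s<t}b(s). \tag{17}
$$

Whenever $r\le1-1/L$, we also have $\|b\|_1\le\alpha_*/(1-r-\epsilon)\le2L\alpha_*$.

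If $r\le1-1/L$ at $p=1/(mL)$, summing (17) gives the first alternative. Otherwise, note that $r=1-\mathbb E(1-p)^N$, where $N$ counts the visits to $\mathcal C_i$ from time $m$ onwards, starting at $z_i$. As $N$ is almost surely finite, $r$ is continuous in $p$ and vanishes at $p=0$. We can therefore fix $p\in(0,1/(mL))$ with $r=1-1/L$.

*Two renewal inequalities.* Let $u=\sum_{j\ge0}F^{*j}$, so that $\|u\|_1=L$. Decomposing at the previous mark and using (16) gives $b-F*b\le H_o+\epsilon p\|b\|_1$. Convolving with $u$ gives $b\le H_o*u+2p\alpha_*/L$. By (17),

$$
\alpha\le p^{-1}H_o*u+3\alpha_*/L . \tag{18}
$$

Now start at $z_i$, and stop at the first visit to $\mathcal C_i$ with heads from time $m$ onwards. Let $F(s,z)$ be the joint defective law of that time and state. Then

$$
v(t)\ge\sum_{s,z}F(s,z)v_z(t-s).
$$

The right-hand side is within $\epsilon$ of $F*v$ in $\ell^1$. Hence $w=(v-F*v)_+$ satisfies

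$$
\|w\|_1\le1-r+\epsilon,\qquad v=u*(v-F*v)\le u*w . \tag{19}
$$

*The renewal density.* Let $\Omega$ be the event that $X_t\in\mathcal C_i$ and no earlier time is marked, for the chain started at $y$. Then $H_y(t)=p\Pr[\Omega]$. Given $\Omega$, some mark occurs with probability at least $r-\epsilon$, by (16). Thus

$$
H_y(t)\le\frac p{r-\epsilon}\sum_{s\ge t}H_y(s).
$$

This bound on the hazard rate is preserved by shifts, mixtures and normalization, so it also holds for $\bar F=F/r$.

Consider a renewal process with initial delay $H_o/\|H_o\|_1$ and increments $\bar F$. Conditioning on the earlier renewals shows that it renews at any given time with probability at most $p/(r-\epsilon)$. Since $\|H_o\|_1\le\alpha_*$, we get $\sum_jH_o*\bar F^{*j}\le p\alpha_*/(r-\epsilon)$. This also holds trivially if $H_o=0$.

Finally, $(j+1)r^j\le1/(er\ln(1/r))\le L/(er)$. Therefore

$$
H_o*u*u=\sum_{j\ge0}(j+1)r^jH_o*\bar F^{*j}\le\frac{Lp\,\alpha_*}{er(r-\epsilon)} .
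$$

Combining this with (18), (19) and $\|v\|_1=1$ gives the second alternative. ∎

*Proof of Proposition 2 in case (I).* We may assume $S\le en\phi$. Apply Lemma 2 with $A=e$ and $\epsilon=L^{-3}$, and set

$$
a_i=\phi\sum_{1\le t\le n-n/L}\mathbb W[X_t\in\mathcal C_i].
$$

If the second alternative of Lemma 3 holds for $\mathcal C_i$, then (10) and (11) give

$$
a_i\le h(o)(\alpha*v)(n)+\sum_{z\in\mathcal C_i}\nu(z)h(z)\|v_z-v\|_1\le\vartheta_Lh_i+\epsilon S_i .
$$

Here we used $h(o)\alpha_*\le h_i$, which follows from the definition of $R$ by decomposing at the first entrance into $\mathcal C_i$.

If the first alternative holds, then

$$
\sum_tQ^t(o,\mathcal C_i)\le\frac{h(o)\|\alpha\|_1}{\min_{\mathcal C_i}h}\le5mL^2 .
$$

Since $g_{n-t}\le LS/n$ throughout the sum defining $a_i$, we get $a_i\le5mL^3S/n$.

Sum over the clusters, using property 3 of Lemma 2 and (15). This gives

$$
\Big(1-\frac1L-\frac1n-\epsilon\Big)n\phi\le\Big((1+4\epsilon)\vartheta_L+\epsilon+\frac{10mL^3}{C_0}\Big)S .
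$$

We have $\vartheta_L\to1/e$ as $L\to\infty$, and $m,n_0$ depend only on $L$. Taking first $L$ and then $C_0$ large proves (9). ∎

### 4.3 Events of Probability Close to One

*Proof of Proposition 2 in case (II).* Put $\epsilon=e^{-2\Lambda}$, so that $\phi>1-\epsilon^2$. We may assume $S\le cn\phi$. Apply Lemma 2 with $A=\max\{e,c\}$, and take

$$
C_0\ge\max\{n_0,\ 24\Lambda(m+1)/\epsilon\}.
$$

In this proof, $X$ denotes the $Q$-chain. Call a cluster *sure* if it contains a state $z$ with $g_t(z)\ge1-\epsilon$ for some $t\ge n/2$. Let $U$ be the union of the sure clusters. A killed chain counts as being outside $U$.

*Step 1: the chain is usually in $U$ until time $n/2$.* Start from $o$, and let $1\le s\le n/2$. Markov's inequality gives $\Pr[g_{n-s}(X_s)<1-\epsilon]\le\epsilon$. Since $f\le1$, we also have

$$
\Pr\Big[X_s\notin\bigcup_i\mathcal C_i\Big]\le\epsilon^2+\mathbb W\Big[X_s\notin\bigcup_i\mathcal C_i\Big].
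$$

Hence

$$
\sum_{0\le s\le n/2}\Pr[X_s\notin U]\le2\epsilon n . \tag{20}
$$

*Step 2: a sure cluster has few fast returns.* Fix a sure cluster $\mathcal C_i$, with $z$ and $t$ as in the definition. Put

$$
G_i(\theta)=\max_{y\in\mathcal C_i}\sum_{s\ge0}e^{-\theta s}Q^s(y,\mathcal C_i).
$$

We claim that

$$
G_i(0)\le3S_i,\qquad G_i(4l/n)\le3(m+1)+15S_i/l\quad(l=1,\dots,\Lambda). \tag{21}
$$

Since $t\ge m$ and $f\le1$, closeness of the rows of $Q^m$ gives $g_t\ge1-3\epsilon\ge1/2$ on $\mathcal C_i$. Thus $h(y)\ge\sum_sg_{s+t}(y)\ge\frac12\sum_sQ^s(y,\mathcal C_i)$. With (15), this proves the first bound.

For the second, start at $z$. The non-negative martingale $1-g_{t-s}(X_s)$, $0\le s\le t$, has mean at most $\epsilon$. By Doob's maximal inequality, it stays below $1/2$ except with probability $2\epsilon$. By (10), the variable

$$
Y=\sum_{1\le s\le t:\ X_s\in\mathcal C_i}|v_{X_s}(t-s)-v_{z_i}(t-s)|
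$$

has mean at most $\epsilon\nu(\mathcal C_i)$. So $Y\le\nu(\mathcal C_i)$ except with probability $\epsilon$. Outside these two exceptional events, the number of visits to $\mathcal C_i$ during $[1,t]$ is at most

$$
2\sum_{1\le s\le t:\ X_s\in\mathcal C_i}g_{t-s}(X_s)\le2h_i(1+Y)<5S_i . \tag{22}
$$

Let $\theta=4l/n$ and $j=\lceil5S_i/l\rceil$. Let $\tau$ be the time of the $j$-th visit to $\mathcal C_i$ from time $m$ onwards, with $\tau=\infty$ if there is none. Let $r_-$ and $r_+$ be the minimum and maximum of $\mathbb E_ye^{-\theta\tau}$ over $y\in\mathcal C_i$. Closeness of the rows of $Q^m$ gives $r_+\le r_-+2\epsilon$.

Iterating $\tau$ a total of $l$ times from $z$ requires at least $5S_i$ visits. By (22), this is completed by time $n/2$ with probability at most $3\epsilon$. The strong Markov property gives

$$
r_-^l\le3\epsilon+e^{-\theta n/2}\le4e^{-2l}.
$$

Hence $r_+\le4e^{-2}+2\epsilon\le2/3$. Stopping at $\tau$ gives $G_i(\theta)\le m+j+r_+G_i(\theta)$, which proves (21).

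*Step 3: a differential inequality.* Put $\bar\theta=4\Lambda/n$, and let $0\le\theta\le\bar\theta$. At each time, an alarm rings with probability $1-e^{-\theta}$ if the chain is in $U$, and with probability $1-e^{-\bar\theta}$ otherwise. The alarms are independent given the path.

Let $N$ count the visits to $U$ before the first alarm outside $U$. Define $\Psi_\theta(y)=\mathbb E_ye^{-\theta N}$. The law of $N$ does not depend on $\theta$, and $N$ has finite mean by (21). Moreover, $1-\Psi_\theta(y)$ is the probability that the first alarm rings in $U$.

Ignoring the alarms before time $m$ changes this probability by at most $m\bar\theta$. So $\Psi_\theta$ varies by at most $2\epsilon+2m\bar\theta\le3\epsilon$ on each cluster. With $i$ ranging over the sure clusters,

$$
-\frac{d}{d\theta}\Psi_\theta(o)=\sum_i\sum_{s\ge0}\mathbb E_o\big[\Psi_\theta(X_s);\ X_s\in\mathcal C_i,\ \text{no alarm before }s\big].
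$$

Decompose the $i$-th term at the first entrance time $\tau_i$ into $\mathcal C_i$. Every step is free of alarms with probability at most $e^{-\theta}$. The term is therefore at most

$$
G_i(\theta)\,\mathbb E_o\big[\Psi_\theta(X_{\tau_i})+3\epsilon;\ \tau_i<\infty,\ \text{no alarm before }\tau_i\big]\le G_i(\theta)\big(\Psi_\theta(o)+3\epsilon\big).
$$

Integrate, using $\Psi_0=1$, the monotonicity of $G_i$, and (21):

$$
\ln\frac1{\Psi_{\bar\theta}(o)+3\epsilon}\le\int_0^{\bar\theta}\sum_iG_i(\theta)\,d\theta\le\frac{24\Lambda(m+1)\nu(\mathcal X)}n+60(2+\ln\Lambda)\frac Sn . \tag{23}
$$

The first term on the right is at most one.

At $\theta=\bar\theta$, the first alarm time is geometric and independent of the chain. By (20),

$$
\Psi_{\bar\theta}(o)+3\epsilon\le e^{-\bar\theta n/2}+2\epsilon n\bar\theta+3\epsilon=(4+8\Lambda)e^{-2\Lambda}\le e^{-\Lambda-1}.
$$

Thus (23) gives $S\ge n\Lambda/(60(2+\ln\Lambda))\ge cn\phi$. ∎

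## 5 Mixing Times of Entanglement-Breaking Channels

We now apply Proposition 2 to mixing times. In this section, $\delta=0$.

**Theorem 2.** For every admissible $(c,\beta_0)$ there is $C$ with the following property. Suppose that $\mathcal N\in\mathcal B^{\gamma,0}$ and that $\mathcal N^{(\ell)}$ is entanglement-breaking for an integer $\ell\ge1$. Then, for all $\gamma'\ge1$ and $n\ge C(\ell+\sqrt{\ell\gamma})$,

$$
\Delta_n(\mathcal N)\le\max\Big\{\beta_0,\ 1-c\,n\,\frac{\gamma'-1}{\gamma-1}\Big\}. \tag{24}
$$

*Proof.* **Classical channels.** Let $P\in\mathcal B^{\Gamma,0}$ be classical, with $\Gamma>1$ and stationary law $\pi$. Put $C_1=\max\{C_0,2\sqrt{cC_0}\}$. We first prove (24) for $P$, with $\Gamma$ in place of $\gamma$, for all $n\ge C_1\sqrt\Gamma$.

Define

$$
\mu(z)=\min_xP(x,z),\qquad Q(x,z)=P(x,z)-\mu(z),\qquad\nu=(\Gamma-1)\mu .
$$

Then $0\le Q(x,z)\le\nu(z)$. Each row of $Q$ has mass $1-\mu(\mathcal X)\le1-1/\Gamma$. By induction,

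$$
P^nf=Q^nf+\sum_{t<n}\mu Q^tf .
$$

In particular, $\pi f=\sum_t\mu Q^tf$.

Choose $x$ and $0\le f\le1$ with $\Delta_n(P)=P^nf(x)-\gamma'\pi f$. With $\phi=Q^nf(x)$ and $S=\sum_t\nu Q^tf$, we obtain

$$
\Delta_n(P)\le\phi-\frac{\gamma'-1}{\Gamma-1}S . \tag{25}
$$

Suppose that $\Delta_n(P)>\beta_0$, so that $\phi>\beta_0$. If $\nu(\mathcal X)\le n/C_0$, then $S\ge cn\phi$ by Proposition 2. Otherwise $\mu(\mathcal X)>n/(C_0\Gamma)$. Since $\phi\le(1-\mu(\mathcal X))^{n-t-1}\nu Q^tf$ for $t<n$, we again have

$$
S\ge\phi\sum_{s=0}^{n-1}(1-\mu(\mathcal X))^{-s}\ge\phi\,\mu(\mathcal X)\frac{n(n-1)}2\ge\phi\,\frac{n^3}{4C_0\Gamma}\ge cn\phi .
$$

Thus (25) gives $\Delta_n(P)\le\phi\big(1-cn\frac{\gamma'-1}{\Gamma-1}\big)$. Since $\Delta_n(P)>0$ and $\phi\le1$, the classical claim follows.

**The general case.** Choose $c'>c$ with $(c',\beta_0)$ admissible, and an integer $J$ with $c'J/(J+1)>c$. Write $\mathcal N^{(\ell)}=\mathcal R\circ\mathcal M$, where $\mathcal M$ is a measurement and $\mathcal R$ is a preparation. Put $j=J\ell$ and

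$$
P=\mathcal M\circ\mathcal N^{(j)}\circ\mathcal R .
$$

By (6), $P$ is a classical channel in $\mathcal B^{\Gamma,0}$ with $\Gamma=1+(\gamma-1)/j$. Its stationary law is $\mathcal M(\sigma^*)$, which $\mathcal R$ maps back to $\sigma^*$. Moreover,

$$
\mathcal N^{(\ell+i(j+\ell))}=\mathcal R\circ P^{(i)}\circ\mathcal M .
$$

By data-processing, $\Delta_n(\mathcal N)\le\Delta_i(P)$ for

$$
i=\Big\lfloor\frac{n-\ell}{j+\ell}\Big\rfloor\ge\frac n{(J+1)\ell}-2 .
$$

Let $C_1$ now be the constant for $(c',\beta_0)$. For $C$ large enough, depending only on $(c,\beta_0)$, the assumption on $n$ implies

$$
i\ge C_1(1+\sqrt{\gamma/\ell})\ge C_1\sqrt\Gamma,\qquad c'ij\ge cn .
$$

The classical claim for $(c',\beta_0)$ at time $i$ then gives (24). ∎

**Remark 1 (Operator Form).** For $c<e$ and $n$ as in Theorem 2, every state $\rho$ satisfies

$$
\mathcal N^{(n)}(\rho)\le\Big(1+\frac{\gamma-1}{cn}\Big)\sigma^* .
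$$

For general channels, (6) gives this with $c=1$. Corollary 1 shows that no fixed $c>1$ is possible in general, even when $n\gg\sqrt\gamma$.

We can now compare the three worst-case mixing times.

**Corollary 2.** Let $\delta=0$, and consider the regime (2).

1. If $\gamma/\gamma'^2\to0$, then $T^{\rm cl}(\beta)\sim T^{\rm eb}(\beta)\sim T^{\rm q}(\beta)$ for every fixed $\beta\in[0,1)$.
2. If $\gamma/\gamma'^2\to\infty$, then
$$
T^{\rm cl}(0)\sim T^{\rm eb}(0)\sim\frac{\gamma}{e\gamma'}\sim\frac{T^{\rm q}(0)}e .
$$
3. If $\gamma/\gamma'^2\to\infty$ and $\beta=1-e^{-\lambda}$ with fixed $\lambda\ge24$, then, with $\Lambda=\lfloor\lambda/4\rfloor$,
$$
\frac{\Lambda}{60(2+\ln\Lambda)}\le\liminf\frac{T^{\rm q}(\beta)}{T^{\rm eb}(\beta)}\le\limsup\frac{T^{\rm q}(\beta)}{T^{\rm cl}(\beta)}\le20(\lambda+2).
$$

*Proof.* By Corollary 1, $T^{\rm q}(\beta)\sim(1-\beta)\gamma/\gamma'$.

For the first claim, use Proposition 1(1) with $J=1$ and $k=\lfloor s\gamma/\gamma'\rfloor$, for any fixed $0<s<1-\beta$. Since $k(k+1)/\gamma\to0$, the lower bound there tends to $1-s>\beta$.

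For the other claims, note that $\gamma/\gamma'\gg\sqrt\gamma$. Theorem 2 with $\ell=1$ therefore gives

$$
T^{\rm eb}(\beta)\le(1+o(1))\frac{(1-\beta)\gamma}{c\gamma'}
$$

for every admissible pair with $\beta_0\le\beta$. Cases (I) and (II) yield the required upper bounds on $T^{\rm eb}$.

The lower bound on $T^{\rm cl}(0)$ follows from Proposition 1(1) with $k=1$ and $J=\lfloor s\gamma/\gamma'\rfloor$, for any $0<s<1/e$. For the third claim, use Proposition 1(2) with $k=\lceil\lambda+\ln2\rceil$. It gives $T^{\rm cl}(\beta)>n$ whenever $k\le n<(1-\beta)\gamma/(20k\gamma')$. ∎

**Remark 2 (Necessity of the Threshold).** The second claim fails if $\gamma/\gamma'^2\to b\in(0,\infty)$. Take a fixed large $J$ and $k=\lfloor s\gamma/(J\gamma')\rfloor$, with $0<s<1$, in Proposition 1(1). The lower bound there is asymptotically at least

$$
(1-b/J^2)\,e^{-1+1/(2J)}-s .
$$

For large $J$, this is positive for some $s>1/e$.

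**Remark 3 (A Qutrit Suffices for a Separation).** Fix $\gamma'\ge12$, and let $n=\lceil0.37\gamma/(\gamma'-1)\rceil$. Use the construction in the proof of Theorem 1 with $k=2$, $j=1$ and $\tau=2/n$. By (7) and (8),

$$
\liminf_{\gamma\to\infty}\Delta_n(\mathcal N)\ge5e^{-2}\Big(1-\frac{1.11}{\gamma'-1}\Big)-\frac{0.555\,\gamma'}{\gamma'-1}>0 .
$$

Since $1/0.37<e$, Theorem 2 gives $\Delta_n=0$ for every entanglement-breaking channel in $\mathcal B^{\gamma,0}$ once $\gamma$ is large. For such $\gamma$, this qutrit channel has a larger mixing time at accuracy zero than every entanglement-breaking channel in $\mathcal B^{\gamma,0}$.

## 6 Conclusion and Future Work

In the regime (2), the mixing-time bound obtained from the non-linear SDPI of [3] has the optimal leading constant for quantum channels. Under pure privacy and for $\gamma\gg\gamma'^2$, attaining it requires channels that preserve entanglement, although the one-step SDPI is attained by a measurement. For entanglement-breaking channels in that range, the bound improves by exactly a factor of $e$ at accuracy zero, and by an unbounded factor as the accuracy parameter approaches one.

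We have not determined the exact worst case for fixed $\gamma'$, or the classical constant when $\gamma$ is comparable to $\gamma'^2$. Our converse is restricted to $\delta=0$, and its constant $C$ is not optimized. The two bounds in Corollary 2(3) differ by a factor of order $\ln\lambda$, which it would be interesting to remove.

## References

1. B. Zamanlooy and S. Asoodeh. "Strong data processing inequalities for locally differentially private mechanisms". IEEE ISIT, 1794–1799 (2023).
2. B. Zamanlooy, S. Asoodeh, M. Diaz, and F. P. Calmon. "$E_\gamma$-mixing time". IEEE ISIT, 3474–3479 (2024).
3. T. Nuradha, I. George, and C. Hirche. "Non-linear strong data-processing for quantum hockey-stick divergences" (2025). arXiv:2512.16778.
4. T. Nuradha, I. George, and C. Hirche. "Information contraction under $(\varepsilon,\delta)$-differentially private mechanisms" (2026). arXiv:2601.16845.
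5. L. Grosse, S. Saeidian, T. J. Oechtering, and M. Skoglund. "Contraction and statistical inference under privacy for uniformly bounded distributions" (2026). arXiv:2609.28297.
6. M. S. Tan, M. Tomamichel, and I. George. "Tight contraction rates for primitive channels under quantum $f$-divergences" (2026). arXiv:2605.06452.
7. S. Bhalerao, T. Nuradha, and F. Leditzky. "High quantum local differential privacy breaks entanglement" (2026). arXiv:2609.13418.
8. T. J. Elliott and M. Gu. "Superior memory efficiency of quantum devices for the simulation of continuous-time stochastic processes". npj Quantum Information **4**, 18 (2018).
9. M. P. Woods, R. Silva, G. Pütz, S. Stupar, and R. Renner. "Quantum clocks are more accurate than classical ones" (2018). arXiv:1806.00491.
10. J. Norris, Y. Peres, and A. Zhai. "Surprise probabilities in Markov chains" (2014). arXiv:1408.0822.
11. E. Nummelin. "A splitting technique for Harris recurrent Markov chains". Z. Wahrscheinlichkeitstheorie verw. Gebiete **43**, 309–318 (1978).
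12. V. A. Kaimanovich and A. M. Vershik. "Random walks on discrete groups: boundary and entropy". Annals of Probability **11**, 457–490 (1983).
13. M. Horodecki, P. W. Shor, and M. B. Ruskai. "Entanglement breaking channels". Reviews in Mathematical Physics **15**, 629–641 (2003).
14. C. Hirche, C. Rouzé, and D. Stilck França. "Quantum differential privacy: An information theory perspective". IEEE Transactions on Information Theory **69**, 5771–5787 (2023).
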